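\documentclass[leqno,11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\mi}{\mathrm{i}}
\newcommand{\me}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\NN}{\mathcal{N}}

\title{The worst-case cost of implicitly restarted Lanczos bidiagonalization
with exact shifts and the speedup due to the retained Ritz vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Implicitly restarted Lanczos bidiagonalization with exact shifts expands a
subspace to dimension $m$, retains $k$ Ritz vectors, and repeats. Its
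worst-case cost in exact arithmetic is determined, up to absolute constants,
for the largest conjugate eigenvalue pair of a skew-symmetric matrix. If the
squared projection of the starting vector on the desired eigenspace is at
least $\me^{-L}$, $L\ge6$, then the worst-case number of steps for a scaled
error $\varepsilon\le1/4$ is of order
\[
 m+\frac{L}{\sqrt\varepsilon}+\frac{L^2}{(k+L)(m-k)\,\varepsilon}.
\]
No spectral gap is assumed. Once $k$ exceeds $L$, the retained vectors thus
reduce the penalty for restarting by a factor of order $k/L$, whether or not
they converge. For $\varepsilon\le L^{-2}$, a dimension $m$ of order
$\sqrt L\,\varepsilon^{-1/4}$ is necessary and sufficient to match the
worst-case step count of the unrestarted method within a constant factor. An
upper bound of the same type is established for $r\le k/2$ separated pairs,
with the gap in place of $\varepsilon$ and a larger $L$. The results also hold
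for the thick-restart Lanczos method at either end of the spectrum of a
Hermitian matrix.
\end{abstract}

\section{Introduction}\label{sec:1}
Let $A=-A^T\in\mathbb{R}^{n\times n}$ be large and nonsingular, and suppose that
we seek a few solutions of
\begin{equation}\label{eig}
 Av=\lambda v
\end{equation}
with $|\lambda|$ largest. The eigenvalues form pairs $\pm\mi\sigma_j$, where the
$\sigma_j$ are the singular values of $A$. Huang and Jia \cite{HJ} compute these
pairs in real arithmetic by a skew-symmetric Lanczos bidiagonalization (SSLBD)
method, and they bound its errors in the manner of Saad \cite{Saad}. Their bounds
concern a subspace that grows without limit. The algorithm that they run is
restarted: whenever the dimension reaches $m$, it keeps $k$ Ritz vectors and
takes $p=m-k$ further steps.

Their experiments show that asking for more pairs can lower the cost. For the
matrix nl, for instance, five pairs take 172 matrix-vector products and ten pairs
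take 126. They attribute this to the larger subspace that survives each restart.
The observation raises a basic question. How much is a retained vector worth,
and how large must $k$ and $m$ be for restarting to cost no more than a constant
factor?

Implicit restart with exact shifts is due to Sorensen \cite{Sor}. It is
mathematically equivalent to thick restart and to the Krylov--Schur method
\cite{Mor,Ste,WS}, and it underlies several bidiagonalization algorithms
\cite{BR,JN}. Convergence in the symmetric case is proved, without a rate, in
\cite{Ais,Sor}, and bounds for prescribed filter polynomials are given in
\cite{BES}. A rate for exact shifts follows from the estimates for explicitly
restarted Krylov iterations \cite{Kny,KS,NZ}, because each cycle contains $p$
Lanczos steps started from the best Ritz vector. For a relative gap $\delta$,
this Chebyshev rate amounts to $O(\delta^{-1/2}+(p\delta)^{-1})$ steps per digit.
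It does not improve with $k$, and it matches the unrestarted method only when $p$
is of order $\delta^{-1/2}$.

The benefit of a larger $k$ is usually explained by approximate deflation
\cite{Mor,SSW}: if the retained vectors are close to eigenvectors, then the gap to
the $(k+1)$st eigenvalue takes over. This explanation offers nothing when many
eigenvalues lie close to the desired one. Casulli, Kressner and Shao \cite{CKS}
have recently pointed out that no guarantee of nearly unrestarted convergence is
available for the common restart strategies. They obtain such a guarantee for a
different algorithm, which is based on rational compression.

In this paper, we answer the above question for exact shifts in exact arithmetic.
Let $\me^{-L}$ be a lower bound for the weight of the largest pair in the starting
vector, and let $\varepsilon$ be the scaled error allowed in $\sigma_1^2$. For
$L\ge6$, $\varepsilon\le1/4$ and all $k,p\ge1$, we prove that the worst-case number
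of steps lies between two absolute multiples of
\begin{equation}\label{law}
 m+\frac{L}{\sqrt\varepsilon}+\frac{L^2}{(k+L)\,p\,\varepsilon}.
\end{equation}
The second term is the familiar cost of the unrestarted method \cite{KW}. For
$k=O(L)$, the third term has the Chebyshev form $L/(p\varepsilon)$. The new
phenomenon occurs for $k\gg L$, where this term is proportional to $1/(kp)$. The
penalty for restarting then decreases with the {\em square} of the storage, for
every spectrum. For $\varepsilon\le L^{-2}$, the dimension needed to match the
unrestarted method is therefore of order $\sqrt L\,\varepsilon^{-1/4}$, not
$\varepsilon^{-1/2}$, and no choice of $k$ lowers this order. We know of no
earlier bound that improves with $k$ without an assumption on the spectrum.

The upper bound comes from following the determinant of a $k\times k$ moment
matrix through the restarts. As long as the desired eigenvalue has not been found,
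the retained Ritz values must be widely spread. Their spread makes the determinant
decay quickly, and it also bounds the determinant from below. The two effects are
compatible for only a limited number of cycles. The lower bound comes from a
matrix with $m+1$ eigenvalue pairs, on which we can control all the cycles.

Section~\ref{sec:2} collects facts on Gauss quadrature, and Section~\ref{sec:3}
expresses the restarted method in these terms. In Section~\ref{sec:4}, we establish
the upper bounds for one pair and for several pairs. In Section~\ref{sec:5}, we prove
the lower bound and draw consequences for the choice of $k$ and $m$.
Section~\ref{sec:6} contains conclusions and open problems.

We write $\PP_j$ for the real polynomials of degree at most $j$, $T_j$ for the
Chebyshev polynomial of the first kind of degree $j$, and $\KK_j(H,q)$ for the Krylov
subspace of dimension $j$. For a finite set $S$ of real numbers,
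$\Delta(S)=\prod_{x,y\in S,\,x<y}(y-x)$. All measures are positive and finitely
supported, and $\nu\le\nu'$ means that this inequality holds at every point. Logarithms
are natural, and $f\asymp g$ means that $f/g$ lies between two positive absolute constants.

\section{Preliminaries}\label{sec:2}
Let $\nu$ be a measure with more than $m$ support points, and let $\chi$ be its orthogonal
polynomial of degree $m$. The zeros $z_1<\dots<z_m$ of $\chi$ lie strictly inside the
convex hull of the support. There are weights $\omega_i>0$ such that
\begin{equation}\label{gauss}
 \int g\dd\nu=\sum_{i=1}^m\omega_i\,g(z_i),\qquad g\in\PP_{2m-1};
\end{equation}
see \cite{Sze}. By the Cauchy--Binet formula, the moment determinants of $\nu$ satisfy
\begin{equation}\label{heine}
 D_j(\nu):=\det\Bigl[\int x^{a+b}\dd\nu\Bigr]_{a,b=0}^{j-1}
 =\sum_{|S|=j}\Delta(S)^2\prod_{x\in S}\nu(\{x\}),
\end{equation}
where $S$ runs over subsets of the support. In particular, $\nu\le\nu'$ implies
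$D_j(\nu)\le D_j(\nu')$. For $j\le m$, relation \eqref{gauss} allows us to evaluate
$D_j(\nu)$ on the Gauss rule instead of $\nu$.

The first of the next two lemmas is the optimality property of the conjugate gradient
method. The second is a crude form of the classical inequalities between trace and
discriminant; see \cite{Sie}. We include the short proofs.

\begin{lemma}\label{lem:cg}
Let $\xi$ lie to the left of the support of $\nu$. Among all $t\in\PP_m$ with $t(\xi)=1$,
the polynomial $\chi/\chi(\xi)$ minimizes $\int t^2(x-\xi)^{-1}\dd\nu$.
\end{lemma}

\begin{proof}
Write $t=\chi/\chi(\xi)+(x-\xi)g$ with $g\in\PP_{m-1}$. The cross term in the integral is
a multiple of $\int\chi g\dd\nu=0$.
\end{proof}

\begin{lemma}\label{lem:disc}
If $k\ge2$ and $0<z_1<\dots<z_k$ have the sum $\Theta$, then
\[
 \Delta(\{z_1,\dots,z_k\})^2\le\Bigl(\frac{2\me\Theta}{k-1}\Bigr)^{k(k-1)}.
\]
\end{lemma}

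\begin{proof}
For $a>0$, the Vandermonde determinant equals
$\det[(az_i)^j/j!]\prod_{j=0}^{k-1}j!\,a^{-j}$. Row $i$ of this matrix has norm at most
$\me^{az_i}$, and $j!\le k^j$. Hadamard's inequality gives
$\Delta^2\le(k/a)^{k(k-1)}\me^{2a\Theta}$. Take $a=k(k-1)/(2\Theta)$.
\end{proof}

We will also use the elementary bound
\begin{equation}\label{sinh}
 \prod_{i\ge1}\Bigl(1+\frac{a^2}{i^2}\Bigr)=\frac{\sinh\pi a}{\pi a}\le\me^{\pi a},\qquad a>0.
\end{equation}

\section{The implicitly restarted SSLBD method}\label{sec:3}

\subsection{The algorithm}
Starting from a unit vector $q_1$, the $m$-step SSLBD process \cite{HJ} produces orthonormal
matrices $P_m$ and $Q_m$ and an upper bidiagonal matrix $B_m$ with
\[
 AQ_m=P_mB_m,\qquad Q_m^TA^TAQ_m=B_m^TB_m.
\]
The columns of $Q_m$ span $\KK_m(A^TA,q_1)$, and each step takes two products with $A$.
The singular values $\theta_1>\dots>\theta_m$ of $B_m$ yield the approximate eigenvalues
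$\pm\mi\theta_i$. Algorithm~\ref{alg} restarts the process with exact shifts. Here
$k,p\ge1$ and $m=k+p$.

\begin{algorithm}[htbp]
\caption{SSLBD with implicit restart and exact shifts.}\label{alg}
\begin{algorithmic}[1]
\FOR{$c=0,1,2,\dots$}
\STATE Extend the SSLBD process started from $q_1$ to $m$ steps. Stop if it breaks down.
\STATE Compute the singular values $\theta^c_1>\dots>\theta^c_m$ of $B_m$.
\STATE Replace $q_1$ by the normalized vector $\prod_{l=k+1}^m(A^TA-(\theta_l^c)^2I)\,q_1$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The implicit implementation of step 4 delivers the first $k$ steps of the next cycle without
any product with $A$ \cite{HJ,Sor}. We therefore charge $m+cp$ steps for cycles $0,\dots,c$.
Note that $k$ is the number of {\em retained} vectors, which may exceed the number of desired
pairs. The code in \cite{HJ} also replaces shifts that come very close to the desired values.
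We do not consider this safeguard.

\subsection{Restarting as a transformation of measures}
Let $\sigma_1>\dots>\sigma_\ell$, $\ell\ge2$, be the distinct singular values of $A$, and let
$\XX_j$ be the real invariant subspace belonging to $\pm\mi\sigma_j$. Define
\begin{equation}\label{scale}
 H=\frac{\sigma_1^2I-A^TA}{\sigma_1^2-\sigma_\ell^2},\qquad
 x_j=\frac{\sigma_1^2-\sigma_j^2}{\sigma_1^2-\sigma_\ell^2},\qquad
 z_i^c=\frac{\sigma_1^2-(\theta_i^c)^2}{\sigma_1^2-\sigma_\ell^2}.
\end{equation}
Then $H$ has the distinct eigenvalues $0=x_1<\dots<x_\ell=1$, and the $z_i^c$ are its Ritz values
in cycle $c$. In particular, $z_1^c$ is the scaled error of the largest approximate pair.

Let $w_j$ be the squared norm of the projection of the initial $q_1$ on $\XX_j$, and let $\mu_0$ be
the probability measure with mass $w_j$ at $x_j$. Up to a constant factor, the corresponding measure
$\mu_c$ of the starting vector of cycle $c$ obeys
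\begin{equation}\label{dyn}
 \mu_{c+1}=\psi_c^2\mu_c,\qquad
 \psi_c(x)=\prod_{l=k+1}^m\Bigl(1-\frac{x}{z_l^c}\Bigr),
\end{equation}
where $z_1^c<\dots<z_m^c$ are the zeros of the orthogonal polynomial of degree $m$ for $\mu_c$. This
polynomial is $\chi_c=\varphi_c\psi_c$ with $\varphi_c(x)=\prod_{i\le k}(1-x/z_i^c)$. Every probability
measure on $[0,1]$ with mass at both endpoints occurs as $\mu_0$: take $A$ block diagonal with
$2\times2$ skew-symmetric blocks whose singular values are $\sqrt{2-x_j}$.

The following identity is used repeatedly. If $\omega_i^c$ are the Gauss weights of $\mu_c$, then
\eqref{gauss} gives
\begin{equation}\label{restart}
 \int g\,\psi_c^2\dd\mu_c=\sum_{i=1}^k\omega_i^c\,\psi_c(z_i^c)^2g(z_i^c),\qquad g\in\PP_{2k-1}.
\end{equation}
Thus $z_1^c,\dots,z_k^c$ are the Ritz values after $k$ steps of cycle $c+1$. Cauchy's interlacing theorem
yields
\begin{equation}\label{mono}
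 x_i\le z_i^{c+1}\le z_i^c,\qquad i=1,\dots,k.
\end{equation}
The polynomial $\psi_c$ is positive and decreasing on $[0,z_{k+1}^c)$, so a restart never removes the mass
at $x_1,\dots,x_k$. Cycle $c$ breaks down precisely when $\mu_c$ has at most $m$ support points, and these
points are then the Ritz values. Hence, if $r\le k$ and $w_1,\dots,w_r>0$, a breakdown delivers
$x_1,\dots,x_r$ exactly. In proving upper bounds, we may therefore assume that no breakdown occurs.

\begin{remark}
All proofs below concern only the recurrence \eqref{dyn}. They apply unchanged to the implicitly restarted
Lanczos method with exact shifts for either end of the spectrum of a Hermitian matrix, with $H$ the
appropriate affine image of that matrix. They also apply to the smallest singular values of $A$, if the $k$
smallest $\theta_i^c$ are retained.
\end{remark}

\section{A convergence analysis}\label{sec:4}

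\subsection{Slow sequences}
We first study a slightly more general recurrence, which will also cover several pairs. Let $0<\delta\le1$
and $L\ge2$. Let $\nu_0,\dots,\nu_{C-1}$ be measures on $[0,1]$, each with more than $m$ support points, where
$\nu_0$ has total mass one. In this subsection, $z_i^c$, $\omega_i^c$, $\varphi_c$, $\psi_c$ and $\chi_c$ refer
to $\nu_c$, and \eqref{restart} holds with $\nu_c$ in place of $\mu_c$. We call the sequence
{\em $(\delta,L)$-slow} if
\begin{align}
 &\nu_{c+1}\le\psi_c^2\nu_c, && 0\le c<C-1,\label{S1}\\
 &z_1^c\ge\delta, && 0\le c<C,\label{S2}\\
 &\int t^2\frac{\delta}{x+\delta}\dd\nu_c\ge\me^{-L}t(0)^2\quad\text{for all }t\in\PP_m, && 0\le c<C.\label{S3}
\end{align}
Condition \eqref{S3} holds whenever $\nu_c(\{0\})\ge\me^{-L}$, and it implies
$\int t^2\dd\nu_c\ge\me^{-L}t(0)^2$. Our aim is to bound $C$. Put
\[
 \nu_C=\psi_{C-1}^2\nu_{C-1},\qquad
 \tau_c=\sum_{l=k+1}^m\frac1{z_l^c},\qquad \tau=\sum_{c=0}^{C-1}\tau_c .
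\]
Since $1-y\le\me^{-y}$, we have
\begin{equation}\label{decay}
 0<\psi_c(z_i^c)\le\exp(-\tau_cz_i^c),\qquad i\le k.
\end{equation}
Thus $\tau$ measures the total damping produced by the shifts. The first lemma gives a simple bound on it and
shows that the Ritz values are spread out.

\begin{lemma}\label{lem:spread}
In a $(\delta,L)$-slow sequence, every $\nu_c$ has total mass at most one, and
\begin{equation}\label{spread}
 \tau\le\frac{L}{2\delta},\qquad z_i^c\ge\frac{\delta\,i^2}{L^2},\quad 1\le i\le m,\ \ 0\le c<C.
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{restart} with $g=1$, \eqref{S1}, \eqref{S2} and \eqref{decay}, the mass of $\nu_{c+1}$ is at most
$\me^{-2\delta\tau_c}$ times that of $\nu_c$. By \eqref{S3} with $t=\psi_{C-1}$, the mass of $\nu_C$ is at least
$\me^{-L}$. This proves the claims on the masses and on $\tau$.

The bound on $z_1^c$ follows from \eqref{S2}. For $i\ge2$, omit the index $c$ and take
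\[
 t(x)=T_{i-1}\Bigl(\frac{z_i+\delta-2x}{z_i-\delta}\Bigr)\prod_{l>i}\Bigl(1-\frac{x}{z_l}\Bigr)\in\PP_{m-1}.
\]
Then $|t|\le1$ at all Gauss nodes, so $\int t^2\dd\nu\le1$ by \eqref{gauss}. Hence
\[
 \me^{L/2}\ge t(0)=\cosh\bigl(2(i-1)\operatorname{artanh}\sqrt{\delta/z_i}\bigr)
 \ge\tfrac12\exp\bigl(2(i-1)\sqrt{\delta/z_i}\bigr).
\]
As $L/2+\log2\le L$, we obtain $z_i\ge4\delta(i-1)^2/L^2\ge\delta i^2/L^2$.
\end{proof}

For a single cycle, $\tau_c$ can be as small as about $p$. The next lemma shows that, in a long slow sequence, its
average is at least of order $p^2$, as it would be for Chebyshev shifts.

\begin{lemma}\label{lem:shifts}
For a $(\delta,L)$-slow sequence, $Cp\le5L/\sqrt\delta+\tau/p$.
\end{lemma}

\begin{proof}
Let $s=\max\{\delta,p^{-2}\}\le1$ and $T=T_p(1+2s)$, and define
\[
 \mathcal{E}_c=\int\frac{\chi_c(x)^2}{\chi_c(-s)^2}\,\frac{\dd\nu_c}{x+s}.
\]
We apply Lemma~\ref{lem:cg} with $\xi=-s$. The polynomial $T_p(1-2x)/T$ gives $\mathcal{E}_0\le T^{-2}/s$. For
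$\nu_{c+1}$, we multiply this polynomial by $\varphi_c(x)/\varphi_c(-s)$ and use \eqref{S1} to obtain
\[
 \mathcal{E}_{c+1}\le T^{-2}\int\frac{\varphi_c(x)^2\psi_c(x)^2}{\varphi_c(-s)^2}\,\frac{\dd\nu_c}{x+s}
 =T^{-2}\psi_c(-s)^2\,\mathcal{E}_c .
\]
On the other hand, $s/(x+s)\ge\delta/(x+\delta)$ and $\chi_{C-1}(0)=1$, so \eqref{S3} gives
$s\,\mathcal{E}_{C-1}\ge\me^{-L}\chi_{C-1}(-s)^{-2}$. Combining these inequalities, we get
\begin{equation}\label{growth}
 T^C\le\me^{L/2}\,\varphi_{C-1}(-s)\prod_{c=0}^{C-1}\psi_c(-s).
\end{equation}
Here $\log\psi_c(-s)\le s\tau_c$, and $\log\varphi_{C-1}(-s)\le\pi L\sqrt{s/\delta}$ by \eqref{spread} and
\eqref{sinh}. Moreover, $\operatorname{arsinh}\sqrt s\ge0.88\sqrt s$ and $p\sqrt s\ge1$, so that
\[
 \log T=\log\cosh(2p\operatorname{arsinh}\sqrt s)\ge1.76\,p\sqrt s-\log2\ge p\sqrt s .
\]
Taking logarithms in \eqref{growth} and dividing by $\sqrt s$ yields
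$Cp\le(\pi+\frac12)L/\sqrt\delta+\tau\sqrt s$. Finally, $\sqrt s\le\sqrt\delta+1/p$ and
$\tau\sqrt\delta\le L/(2\sqrt\delta)$.
\end{proof}

The following lemma is the source of the speedup. For $k\gg L$, it improves the bound on $\tau$ in \eqref{spread}
by a factor of order $k/L$.

\begin{lemma}\label{lem:volume}
For a $(\delta,L)$-slow sequence with $k\ge2$,
\[
 \tau\le\exp\Bigl(5+\frac{L}{k-1}\Bigr)\frac{L^2}{k\delta}.
\]
\end{lemma}

\begin{proof}
For $c<C$, define
\[
 \Theta_c=\sum_{i=1}^kz_i^c,\qquad V_c=\Delta(\{z_1^c,\dots,z_k^c\})^2\prod_{i=1}^k\omega_i^c,
\]
and let $V_C=D_k(\nu_C)$. For $c<C$, the number $V_c$ is one term of \eqref{heine} for the Gauss rule of $\nu_c$.
Hence $V_c\le D_k(\nu_c)$. By \eqref{S1}, \eqref{restart} and \eqref{decay},
\begin{equation}\label{Vstep}
 V_{c+1}\le D_k(\psi_c^2\nu_c)=V_c\prod_{i=1}^k\psi_c(z_i^c)^2\le V_c\,\me^{-2\tau_c\Theta_c},\qquad c<C.
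\end{equation}
Put $y_c=V_c^{-1/(k(k-1))}$. Since $\omega_i^c\le1$, Lemma~\ref{lem:disc} shows that $y_c\Theta_c\ge(k-1)/(2\me)$.
Therefore \eqref{Vstep} gives
\[
 y_{c+1}\ge y_c\Bigl(1+\frac{2\tau_c\Theta_c}{k(k-1)}\Bigr)\ge y_c+\frac{\tau_c}{\me k},
\]
and summation yields
\begin{equation}\label{ylow}
 y_C\ge\frac{\tau}{\me k}.
\end{equation}

We next bound $V_C$ from below, omitting the index $C-1$. Let $l_1,\dots,l_k\in\PP_{k-1}$ be the Lagrange basis for
$z_1,\dots,z_k$. By \eqref{restart} with $g=l_i^2$ and \eqref{S3} with $t=l_i\psi$, we have
$\omega_i\psi(z_i)^2\ge\me^{-L}l_i(0)^2$. Also,
\[
 \prod_{i=1}^kl_i(0)^2=\prod_{1\le i<j\le k}\frac{z_i^2z_j^2}{(z_j-z_i)^4}.
\]
The equality in \eqref{Vstep}, together with \eqref{spread}, now gives
\[
 V_C\ge\me^{-kL}\prod_{i<j}\frac{z_i^2z_j^2}{(z_j-z_i)^2}\ge\me^{-kL}\prod_{i<j}z_i^2
 \ge\me^{-kL}\Bigl(\frac{\delta k^2}{L^2}\Bigr)^{k(k-1)}\prod_{i=1}^k\Bigl(\frac ik\Bigr)^{4(k-i)}.
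\]
The last product is at least $(k!/k^k)^{4(k-1)}\ge\me^{-4k(k-1)}$. Consequently,
$y_C\le\me^{4+L/(k-1)}L^2/(\delta k^2)$, and the lemma follows from \eqref{ylow}.
\end{proof}

\begin{theorem}\label{thm:slow}
The length $C$ of a $(\delta,L)$-slow sequence satisfies
\begin{equation}\label{Phi}
 Cp\le\Phi(k,\delta,L):=\frac{5L}{\sqrt\delta}+\frac{250L^2}{(k+L)\,p\,\delta}.
\end{equation}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:shifts}, it suffices to show that $\tau\le250L^2/((k+L)\delta)$. For $k<4L$, this follows from
\eqref{spread}. For $k\ge4L\ge8$, we have $L/(k-1)\le2/7$ and $k+L\le5k/4$. The claim then follows from
Lemma~\ref{lem:volume}, because $\frac54\me^{37/7}<250$.
\end{proof}

\subsection{The largest pair}
We return to Algorithm~\ref{alg}. Let $c_\varepsilon$ be the first cycle with $z_1^c\le\varepsilon$, and let
$N_\varepsilon=m+c_\varepsilon p$ be the corresponding number of steps.

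\begin{theorem}\label{thm:upper}
Let $0<\varepsilon\le1$, $L\ge2$ and $w_1\ge\me^{-L}$. Then, for all $k,p\ge1$,
\[
 N_\varepsilon\le m+\frac{5L}{\sqrt\varepsilon}+\frac{250L^2}{(k+L)\,p\,\varepsilon}.
\]
\end{theorem}

\begin{proof}
Since $\psi_c(0)=1$, every $\mu_c$ in \eqref{dyn} has mass $w_1$ at zero. Hence any initial run of cycles with
$z_1^c>\varepsilon$ forms an $(\varepsilon,L)$-slow sequence. Apply Theorem~\ref{thm:slow}.
\end{proof}

Theorem~\ref{thm:upper} involves neither a gap nor the accuracy of the retained vectors. If $q_1$ is uniformly
distributed on the unit sphere, then its squared projection on a plane in $\XX_1$ is less than $y$ with probability
$1-(1-y)^{n/2-1}\le ny$. Thus, for $0<\eta<1$, the theorem holds with $L=\max\{2,\log(n/\eta)\}$ with probability at
least $1-\eta$.

\subsection{Several pairs and high accuracy}
Fix $r\le k$ with $r<\ell$, assume that $w_1,\dots,w_r>0$, and define
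\begin{equation}\label{gap}
 \delta=\min_{1\le j\le r}(x_{j+1}-x_j),\qquad \Gamma=\frac{\delta^{-r(r-1)}}{w_1\cdots w_r}.
\end{equation}
We first show that restarting keeps the desired eigenspaces well represented in the starting vector.

\begin{lemma}\label{lem:weights}
Let $i\le j\le r$ and $b_{ij}(x)=\prod_{s\le j,\,s\ne i}(x-x_s)$. Then, in every cycle,
\[
 \int b_{ij}^2\dd\mu_c\le\Gamma\,b_{ij}(x_i)^2\mu_c(\{x_i\}).
\]
\end{lemma}

\begin{proof}
Let
\[
 G_c=\frac{D_j(\mu_c)}{\Delta(\{x_1,\dots,x_j\})^2\prod_{s\le j}\mu_c(\{x_s\})}.
\]
Keeping in \eqref{heine} only the sets $S$ that contain all $x_s$ with $s\le j$, $s\ne i$, we obtain the assertion with
$G_c$ in place of $\Gamma$. By \eqref{restart}, $D_j(\mu_{c+1})$ is the sum of those terms of \eqref{heine}, for the Gauss
rule of $\mu_c$, in which $S\subseteq\{z_1^c,\dots,z_k^c\}$, each multiplied by $\prod_{z\in S}\psi_c(z)^2$. The $s$th
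smallest element of $S$ is at least $x_s$, so this factor is at most $\prod_{s\le j}\psi_c(x_s)^2$. Hence $G_{c+1}\le G_c$.
Finally, $D_j(\mu_0)\le1$, which gives $G_0\le\Gamma$.
\end{proof}

To apply Theorem~\ref{thm:slow}, we remove the Ritz values that are already close to eigenvalues by modifying the measure.
Comparisons of this kind are used for the unrestarted method by van der Sluis and van der Vorst \cite{SV}.

\begin{theorem}\label{thm:several}
Let $r\le k/2$, $r<\ell$, $w_1,\dots,w_r>0$ and $0<\varepsilon\le1$. Let $\delta$ be given by \eqref{gap}, and put
\[
 L=\log\frac1{\varepsilon\,w_1\cdots w_r}+(r^2+2)\log\frac4\delta .
\]
Then Algorithm~\ref{alg} attains $0\le z_j^c-x_j\le\varepsilon$ for all $j\le r$ within
\[
 m+8r\Bigl(\frac{5L}{\sqrt\delta}+\frac{250L^2}{(k+L)\,p\,\delta}\Bigr)
\]
steps.
\end{theorem}

\begin{proof}
For $0\le d\le r$, let $c_d$ be the first cycle in which $z_i^c\le x_i+\delta/2$ for all $i\le d$. Thus $c_0=0$, and by
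\eqref{mono} these inequalities persist for $c\ge c_d$.

Fix $d$ with $c_d<\infty$ and a reference index $j\le r$, to be specified below. Rescale $\psi_c$ so that $\psi_c(x_j)=1$,
and rescale $\mu_c$ accordingly. For $c\ge c_d$, define
\[
 a_c(x)=\prod_{i\le d}(x-z_i^c),\qquad b(x)=\prod_{i\le d}(x-x_i),\qquad
 \nu_c=\frac1Z\,\frac{b(x_{d+1})}{a_c(x_{d+1})}\,a_cb\,\mu_c,
\]
where $Z$ is chosen to give $\nu_{c_d}$ mass one. The measure $\nu_c$ is positive and supported in $[x_{d+1},1]$. On this
interval, $x_i\le z_i^c\le x_i+\delta/2$ implies
\[
 \frac{x-x_i}{x_{d+1}-x_i}\le\frac{x-z_i^c}{x_{d+1}-z_i^c}\le2\,\frac{x-x_i}{x_{d+1}-x_i},\qquad i\le d.
\]
Therefore
\begin{equation}\label{sandwich}
 b^2\mu_c\le Z\nu_c,\qquad Z\le2^d\int b^2\dd\mu_{c_d}.
\end{equation}
The middle fraction above does not increase when $z_i^c$ decreases, so $\nu_{c+1}\le\psi_c^2\nu_c$. For $g\in\PP_{m-d-1}$,
the integral $\int(\chi_c/a_c)g\dd\nu_c$ is a multiple of $\int\chi_cbg\dd\mu_c=0$. Hence the $m-d$ Gauss nodes of $\nu_c$ are
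$z_{d+1}^c,\dots,z_m^c$. After the origin is moved to $x_j$, the measures $\nu_c$, $c\ge c_d$, thus satisfy \eqref{S1}, with
the same $p$ shifts and with $k-d\ge k/2$ retained values.

First take $d<r$ and $j=d+1$. Then $b=b_{jj}$, and $\mu_c(\{x_j\})$ does not depend on $c$. By \eqref{sandwich} and
Lemma~\ref{lem:weights}, $\nu_c(\{x_j\})\ge2^{-d}/\Gamma\ge\me^{-L}$. For $c_d\le c<c_{d+1}$, we have $z_j^c-x_j>\delta/2$, so
these measures form a $(\delta/2,L)$-slow sequence. Theorem~\ref{thm:slow} shows that $c_{d+1}$ is finite and that
\begin{equation}\label{phase}
 (c_{d+1}-c_d)p\le\Phi(k-d,\delta/2,L)\le4\Phi(k,\delta,L).
\end{equation}

Now take $d=j=r$. Condition \eqref{S2} holds for all $c\ge c_r$, because $z_{r+1}^c\ge x_r+\delta$. By Theorem~\ref{thm:slow},
condition \eqref{S3} must fail in some cycle $c$ with $(c-c_r)p\le4\Phi(k,\delta,L)$. The weight in \eqref{S3} is at least
$\delta/2$, so some $t\in\PP_{m-r}$ with $t(x_r)=1$ satisfies
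\begin{equation}\label{small}
 \int t^2\dd\nu_c<2\me^{-L}/\delta .
\end{equation}
Choose $t$ to minimize this integral. By Lemma~\ref{lem:cg}, it is an orthogonal polynomial for $(x-x_r)\nu_c$. Its zeros
therefore exceed $x_r$, and $t(x_i)\ge1$ for $i\le r$.

Let $q$ be the starting vector of cycle $c$. For $i\le r$, the vector $t(H)b_{ir}(H)q$ lies in $\KK_m(H,q)$. It is a multiple of
$v_i+h_i$, where $v_i\in\XX_i$ is a unit vector and $h_i$ is orthogonal to $\XX_1,\dots,\XX_r$. On $[x_{r+1},1]$, we have
$b^2\le b_{ir}^2\le b^2/\delta^2$. Moreover, $\mu_c(\{x_i\})\ge\mu_{c_r}(\{x_i\})$, since every rescaled $\psi$ is at least one at
$x_i$. From \eqref{sandwich}, \eqref{small} and Lemma~\ref{lem:weights}, we obtain
\[
 \|h_i\|^2\le\frac{\delta^{-2}\int t^2b^2\dd\mu_c}{b_{ir}(x_i)^2\mu_c(\{x_i\})}
 \le\frac{2^{r+1}\me^{-L}}{\delta^3}\,\frac{\int b_{ir}^2\dd\mu_{c_r}}{b_{ir}(x_i)^2\mu_{c_r}(\{x_i\})}
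 \le\frac{2^{r+1}\Gamma\me^{-L}}{\delta^3}\le\frac\varepsilon r .
\]
For any $s\le r$, the Rayleigh quotient of $H$ on the span of $v_1+h_1,\dots,v_s+h_s$ is thus at most $x_s+\varepsilon$. The
min-max principle gives $z_s^c\le x_s+\varepsilon$. Adding \eqref{phase} for $d=0,\dots,r-1$ and the length of the last stage, we
find $cp\le4(r+1)\Phi(k,\delta,L)\le8r\Phi(k,\delta,L)$.
\end{proof}

In Theorem~\ref{thm:several}, the accuracy enters only through $L$. The factor of order $k/L$ is therefore also gained at high
accuracy, provided that $k\gg L$. We do not claim that the dependence on $r$ is optimal.

\section{Sharpness and the choice of parameters}\label{sec:5}
Let $\NN(k,p,\varepsilon,L)$ be the supremum of $N_\varepsilon$ over all orders $n$, all nonsingular skew-symmetric $A$ with
$\ell\ge2$, and all $q_1$ with $w_1\ge\me^{-L}$. In this section, we assume that $L\ge6$ and $0<\varepsilon\le1/4$.

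\subsection{Measures with $m+1$ points}
Such measures are a standard source of worst cases for Krylov methods \cite{Gre}. They also carry the two-cycles of the restarted
conjugate gradient method studied by Akaike and Forsythe \cite{Aka,For}; see \cite{CST} for recent work. Their Ritz values solve a
secular equation.

\begin{lemma}\label{lem:secular}
Let $\mu$ have the support $0=t_0<t_1<\dots<t_m$, and define
\[
 \Pi(x)=x\prod_{i=1}^m\Bigl(1-\frac x{t_i}\Bigr),\qquad
 \alpha_i=\frac{\mu(\{0\})}{\mu(\{t_i\})\,\Pi'(t_i)^2},\qquad
 F(x)=\sum_{i=0}^m\frac{\alpha_i}{t_i-x}.
\]
Then $\alpha_0=1$, and $\chi=-\Pi F$ is the orthogonal polynomial of degree $m$ for $\mu$ with $\chi(0)=1$.
\end{lemma}

\begin{proof}
We have $\Pi'(0)=1$ and $\chi(t_i)=\alpha_i\Pi'(t_i)$. Hence $\int\chi g\dd\mu=\mu(\{0\})\sum_ig(t_i)/\Pi'(t_i)$. This sum is a
multiple of a divided difference of order $m$, and it vanishes for $g\in\PP_{m-1}$.
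\end{proof}

The function $F$ increases from $-\infty$ to $+\infty$ between consecutive support points, so each such interval contains exactly
one Ritz value. Any positive $\alpha_1,\dots,\alpha_m$ can be prescribed, and the corresponding probability measure has
\begin{equation}\label{w1}
 \frac1{\mu(\{0\})}=1+\sum_{i=1}^m\frac1{\alpha_i\,\Pi'(t_i)^2}.
\end{equation}
We first recover the classical lower bound for the unrestarted method; compare \cite{Li}.

\begin{lemma}\label{lem:unrestarted}
For all $k,p\ge1$, $\NN(k,p,\varepsilon,L)\ge L/(12\sqrt\varepsilon)$.
\end{lemma}

\begin{proof}
Let $J=\lfloor(L-2)/(8\sqrt\varepsilon)\rfloor$. Since $L-2\ge2L/3$, it suffices to show that $\NN>J$. As $\NN\ge m\ge2$, we may
assume that $J\ge2$. Use Lemma~\ref{lem:secular} with $J$ in place of $m$, taking for $t_1,\dots,t_J$ the extrema of the Chebyshev
polynomial of degree $J-1$ on $[2\varepsilon,1]$. The numbers $\Lambda_i=1/|\Pi'(t_i)|$ are the moduli at zero of the Lagrange basis
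for these points. Thus
\[
 S:=\sum_{i=1}^J\Lambda_i=T_{J-1}\Bigl(\frac{1+2\varepsilon}{1-2\varepsilon}\Bigr)
 \le\exp\bigl(2J\operatorname{artanh}\sqrt{2\varepsilon}\bigr)\le\me^{4J\sqrt\varepsilon}.
\]
Take $\alpha_i=\Lambda_i/(2S)$. By \eqref{w1}, $1/w_1=1+2S^2\le1+2\me^{L-2}\le\me^L$. Also,
$F(\varepsilon)\le-1/\varepsilon+1/(2\varepsilon)<0$, so all Ritz values from $\KK_J(H,q_1)$ exceed $\varepsilon$. The subspace of
cycle $c$ is contained in $\KK_{m+cp}(H,q_1)$, and hence $N_\varepsilon>J$.
\end{proof}

\subsection{A slowly converging example}
In the next example, $k$ eigenvalues close to zero occupy all the retained Ritz values. The other $p$ nonzero eigenvalues keep the
shifts away from zero.

\begin{lemma}\label{lem:example}
If $(k+L)\,p\sqrt\varepsilon\le L/210$, then
\[
 \NN(k,p,\varepsilon,L)\ge\frac{L^2}{2\cdot10^5\,(k+L)\,p\,\varepsilon}.
\]
\end{lemma}

\begin{proof}
Put $M=L/28$ and $\tau_*=M^2/(4\varepsilon(k+M))$. The support consists of zero and the points
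\[
 d_j=2\varepsilon\Bigl(1+\frac{j^2}{M^2}\Bigr),\quad0\le j<k,\qquad\qquad
 y_l=\sin^2\frac{l\pi}{2p},\quad1\le l\le p.
\]
By the hypothesis and the concavity of the sine,
\begin{equation}\label{sep}
 2\varepsilon\le d_j\le\frac1{28p^2},\qquad y_l\ge\frac{l^2}{p^2}.
\end{equation}
Write $E(x)=\prod_j(1-x/d_j)$ and $Y(x)=\prod_l(1-x/y_l)$, so that $\Pi=xEY$. The points $0,y_1,\dots,y_p$ are the Chebyshev
extrema on $[0,1]$. By the formula for their barycentric weights \cite{BT}, the number $\beta_l^*=1/(y_l|Y'(y_l)|)$ equals $2$ for
$l<p$ and $1$ for $l=p$. Let
\[
 \Lambda_j=\prod_{i\ne j}\frac{d_i}{|d_i-d_j|},\qquad S=\sum_{j=0}^{k-1}\Lambda_j\me^{\tau_*d_j}.
\]
We write the secular function of cycle $c$ as
\[
 F_c(x)=-\frac1x+\sum_{j=0}^{k-1}\frac{\alpha_j^c}{d_j-x}+\sum_{l=1}^p\frac{\beta_l^*u_l^c}{y_l-x},
\]
and we define $\mu_0$ by $u_l^0=1$ and $\alpha_j^0=\Lambda_j\me^{-\tau_*d_j}/(8S)$.

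We first check that $w_1\ge\me^{-L}$. By \eqref{sep}, $Y(d_j)\ge1-\pi^2/168$ and $|E(y_l)|\ge27l^2$. Since
$|\Pi'(d_j)|=Y(d_j)/\Lambda_j$ and $|\Pi'(y_l)|=|E(y_l)|/\beta_l^*$, relation \eqref{w1} gives
\[
 \frac1{w_1}\le1+10S^2+\sum_{l\ge1}\frac2{(27l^2)^2}\le2+10S^2.
\]
With $K=k-1$, we have $\Lambda_0=\prod_{i=1}^K(1+M^2/i^2)\le\me^{\pi M}$ by \eqref{sinh}. For $j\ge1$, direct evaluation of the
product gives
\[
 \Lambda_j=\Lambda_0\,\frac{2M^2}{M^2+j^2}\,\frac{(K!)^2}{(K+j)!\,(K-j)!}
 \le\Lambda_0\,\frac{2M^2}{M^2+j^2}\,\me^{-j^2/(2k)},
\]
because the quotient of factorials equals $\prod_{i=1}^j\bigl(1-\frac{2i-1}{K+i}\bigr)$. Furthermore, $\tau_*d_j\le M/2+j^2/(2k)$.
Therefore
\[
 S\le\me^{M/2+\pi M}(1+\pi M)\le\me^{7M}=\me^{L/4},\qquad\frac1{w_1}\le2+10\me^{L/2}\le\me^L.
\]

We next derive the recurrences. The Ritz values interlace the support strictly, so no support point is ever lost, and
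\begin{equation}\label{interlace}
 z_k^c<d_{k-1}<z_{k+1}^c<y_1,\qquad y_{l-1}<z_{k+l}^c<y_l,\quad2\le l\le p.
\end{equation}
By \eqref{dyn} and the definition of the coefficients in Lemma~\ref{lem:secular},
\begin{equation}\label{update}
 \alpha_j^{c+1}=\frac{\alpha_j^c}{\psi_c(d_j)^2},\qquad u_l^{c+1}=\frac{u_l^c}{\psi_c(y_l)^2}.
\end{equation}
Let $R_c=\varphi_c/E$. Lemma~\ref{lem:secular} states that $R_c\psi_c=-xF_cY$. Taking residues at the points $d_j$, and noting
that $R_c(0)=1$ and that $R_c$ is bounded at infinity, we find
\begin{equation}\label{R}
 R_c(x)=1+\sum_{j=0}^{k-1}\frac{\alpha_j^cY(d_j)}{\psi_c(d_j)}\,\frac{x}{x-d_j}.
\end{equation}
In particular, $R_c(y_l)\ge1$. Evaluating the same identity at $y_l$ gives $R_c(y_l)|\psi_c(y_l)|=u_l^c$, so that
\begin{equation}\label{two}
 u_l^{c+1}u_l^c=R_c(y_l)^2 .
\end{equation}
By \eqref{mono}, $R_c(y_l)=\prod_{i\le k}(y_l/z_i^c-1)/|E(y_l)|$ is nondecreasing in $c$. We set $R_{-1}=1$.

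We now prove by induction that, for every $c$ with $32p^2c\le\tau_*$,
\begin{equation}\label{induct}
 1\le u_l^c\le R_{c-1}(y_l)^2\le2,\qquad\alpha_j^c\le\alpha_j^0\,\me^{64p^2cd_j},
\end{equation}
and that $z_1^c>\varepsilon$. Relation \eqref{induct} is clear for $c=0$. Assume that it holds for such a $c$. Then
$\sum_j\alpha_j^c\le\sum_j\alpha_j^0\me^{2\tau_*d_j}=1/8$. For $0<x\le x_*:=1/(14p^2)$, relation \eqref{sep} gives
\[
 \sum_{l=1}^p\frac{\beta_l^*u_l^c}{y_l-x}\le4\cdot\frac{14}{13}\cdot\frac{\pi^2}6\,p^2<8p^2.
\]
Hence $F_c(\varepsilon)\le-7/(8\varepsilon)+8p^2<0$, which proves $z_1^c>\varepsilon$. Since $d_{k-1}<x_*<y_1$, we also have
$F_c(x_*)\le-14p^2+8p^2<0$. Thus $z_{k+1}^c>x_*\ge2d_j$ for all $j$. Together with \eqref{interlace} and \eqref{sep}, this shows
that $\sum_{l>k}1/z_l^c\le16p^2$ and
\[
 \psi_c(d_j)\ge\tfrac12Y(d_j),\qquad\psi_c(d_j)\ge\me^{-32p^2d_j}.
\]
For the last inequality, we have used $1-y\ge\me^{-2y}$ on $[0,1/2]$. By \eqref{update}, it proves the second part of
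\eqref{induct} for $c+1$. The first inequality and \eqref{R} give
$R_c(y_l)\le1+2\cdot\frac{28}{27}\cdot\frac18<\sqrt2$. By \eqref{two},
\[
 1\le\frac{R_c(y_l)^2}{R_{c-1}(y_l)^2}\le u_l^{c+1}\le R_c(y_l)^2\le2,
\]
which completes the induction.

It follows that $c_\varepsilon>\tau_*/(32p^2)$. Therefore
\[
 N_\varepsilon>\frac{\tau_*}{32p}=\frac{M^2}{128(k+M)p\varepsilon}
 \ge\frac{L^2}{128\cdot784\,(k+L)\,p\,\varepsilon}.\qedhere
\]
\end{proof}

We can now establish \eqref{law}.

\begin{theorem}\label{thm:sharp}
For all $k,p\ge1$, $L\ge6$ and $0<\varepsilon\le1/4$,
\[
 \max\Bigl\{m,\ \frac{L}{12\sqrt\varepsilon},\ \frac{L^2}{2\cdot10^5(k+L)p\varepsilon}\Bigr\}
 \le\NN(k,p,\varepsilon,L)\le m+\frac{5L}{\sqrt\varepsilon}+\frac{250L^2}{(k+L)p\varepsilon}.
\]
\end{theorem}

\begin{proof}
The upper bound is Theorem~\ref{thm:upper}. The first lower bound is trivial, and the second is Lemma~\ref{lem:unrestarted}. The
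third is Lemma~\ref{lem:example} when its hypothesis holds. Otherwise, $L^2/((k+L)p\varepsilon)<210L/\sqrt\varepsilon$, and the
third bound follows from the second.
\end{proof}

\subsection{The choice of $k$ and $m$}
Without restarting, the worst-case number of steps is of order $L/\sqrt\varepsilon$, by the second inequality in \eqref{spread}
with $C=1$ and $i=m$ and by the proof of Lemma~\ref{lem:unrestarted}. Theorem~\ref{thm:sharp} determines how much storage is needed
to stay within a constant factor of this count.

\begin{corollary}\label{cor}
Let $L\ge6$, $0<\varepsilon\le L^{-2}$ and $m_0=\sqrt L\,\varepsilon^{-1/4}$.
\begin{enumerate}
\item[\rm(i)] For every $m\ge2$, the choice $k=\lceil m/2\rceil$ minimizes $\NN$ up to an absolute factor. For $L\le m\le m_0$, it
gives $\NN\asymp L^2/(m^2\varepsilon)$, whereas $k=1$ gives $\NN\asymp L/(m\varepsilon)$.
\item[\rm(ii)] With $m=\lceil m_0\rceil$ and $k=\lceil m/2\rceil$, we have $\NN\asymp L/\sqrt\varepsilon$.
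\item[\rm(iii)] If $\NN\le KL/\sqrt\varepsilon$ for some $k$, $m$ and $K\ge1$, then $m\ge m_0/(4\cdot10^5K)$.
\end{enumerate}
\end{corollary}

\begin{proof}
The hypothesis gives $L\le m_0\le\varepsilon^{-1/2}$. We always have $(k+L)p\le(m+L)m$, and $k=\lceil m/2\rceil$ gives
$(k+L)p\ge(m+L)m/6$. Parts (i) and (ii) follow by comparing the three terms in Theorem~\ref{thm:sharp}. In (iii), we may assume that
$m\le m_0$. Then $(k+L)p\le2m_0m$, and the lower bound gives $m_0^2=L/\sqrt\varepsilon\le2\cdot10^5K\cdot2m_0m$.
\end{proof}

There is also a saving in arithmetic. For $k=\lceil m/2\rceil$, full reorthogonalization and the basis updates at the restarts take
$O(nm)$ operations per step on average. With the parameters in (ii), their total cost is $O(nL^{3/2}\varepsilon^{-3/4})$. Full
reorthogonalization over the $L/\sqrt\varepsilon$ steps of the unrestarted method takes on the order of $nL^2\varepsilon^{-1}$
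operations. A step count of the Chebyshev form $L/(m\varepsilon)$ would show no saving in the power of $\varepsilon$ for any $m$.

\section{Conclusions}\label{sec:6}
We have determined, up to absolute constants, the worst-case number of steps that implicit restart with exact shifts needs in exact
arithmetic for the largest eigenvalue pair. For $k\ge L$, the penalty for restarting is inversely proportional to the product of the
number of retained vectors and the number of shifts. This gain does not rely on deflation. It gives a worst-case justification for
retaining about half of the subspace, even when only one pair is desired. For $\varepsilon\le L^{-2}$, it also shows that
$\sqrt L\,\varepsilon^{-1/4}$ is the order of the dimension at which restarting ceases to matter. We have extended the upper bound to
several separated pairs.

Several questions remain open. Our constants are crude, so the bounds describe how the cost scales and do not predict iteration counts
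for small $m$. The lower bound uses a specially chosen starting vector, and we have not shown that it holds for a random one. We have not
determined the optimal dependence on the number of desired pairs. Finally, the analysis does not cover rounding errors, modified shifts
or a number of retained vectors that varies from cycle to cycle.

\end{document}
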